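\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}

\renewcommand{\d}{{\rm d}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\se}{s_{\mathrm{ess}}}
\newcommand{\st}{s_{\mathrm{tail}}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\corr}{cor}

\title{Optimal post-processing of MCMC output and the essential spectrum}
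\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately an integral can be computed from the values of the integrand along a given Markov chain if the ergodic average may be replaced by an arbitrary estimator.
We consider kernels $K$, reversible or not, for which $\Id-K$ has a bounded inverse on the centred $L^2$ functions.
On the unit ball of $L^2$ the best asymptotic constant in front of the rate $n^{-1/2}$ equals, up to absolute factors, the square root of the essential norm of this inverse.
For reversible chains this means that post-processing can remove the effect of the discrete spectrum, but not that of the essential spectrum.
For $L^p$ with $p\in(1,2)$ the constant is governed by a tail norm instead, and the ergodic average is already optimal up to an absolute factor.
\end{abstract}

\noindent
\textbf{Classification:} 65C05; 60J22; 62C20; 47A10

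\section{Introduction}
Let $\pi$ be a probability measure on a space $\cX$, and let $(X_n)_{n\in\N}$ be a Markov chain with kernel $K$, invariant distribution $\pi$ and initial distribution $\nu$.
In Markov chain Monte Carlo (MCMC) the integral $\pi(f)=\int_\cX f\,\d\pi$ is usually approximated by
\[
S_nf=\frac1n\sum_{j=1}^n f(X_j).
\]
Suppose that $\Id-K$ has an inverse of norm $s$ on the centred $L^2(\pi)$ functions.
Removing a loss in the exponent from \cite{RS15}, Hofstadler \cite{Hof24} proved that for $p\in(1,2]$ and $1/p+1/q=1$,
\begin{equation}\label{equ:known}
\sup_{\norm{f}_p\le1}\E_\nu|S_nf-\pi(f)|\le 2^{2/p-1}\Big\Vert\frac{\d\nu}{\d\pi}\Big\Vert_q\Big(\frac{8s^2}{n}\Big)^{1/q}.
\end{equation}
For stationary chains on finite spaces, Chatterjee \cite{Cha23} bounds the root mean squared error by $\sqrt{4s/n}$ and shows that it is not small unless $n$ is at least of order $s$.

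The rate in \eqref{equ:known} is optimal, since in general no method which uses $n$ function values has a better one, see \cite[Section 2.2.9]{Nov88}.
This lower bound does not involve the chain.
It therefore leaves open whether the factor depending on $s$, which may be huge, is due to the points $X_1,\dots,X_n$ or to the equal weights which $S_n$ gives them.
This leads to the following question.
\begin{quote}
Given the chain, which part of $s$ can be removed by making better use of the same data $(X_j,f(X_j))_{j\le n}$?
\end{quote}

If $K$ is completely unknown, then $S_nf$ is an efficient estimator \cite{GW95}.
In MCMC, however, the kernel is known, and many methods exploit this, for instance control variates \cite{DK12}, Rao--Blackwellised weights \cite{DR11} and Stein thinning \cite{RCC22}.
For smooth integrands, reweighting a trajectory can even improve the rate \cite{ADP18}.
These works analyse particular estimators.
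The best use of given random points is studied in information-based complexity, where the points are usually independent, cf.\ \cite{HKN19}.
We are not aware of a result which identifies the limit of post-processing for a given Markov chain.

In this note we determine this limit up to absolute factors.
Let $e_p(n)$ be the smallest worst case absolute mean error, on the unit ball of $L^p(\pi)$, of any estimator based on the above data.
Our main result, Theorem \ref{thm:main}, states that
\[
c\sqrt{\se}\le\limsup_{n\to\infty}\sqrt n\,e_2(n)\le\sqrt{2\se},
\]
where $c>0$ is an absolute constant and $\se$ is the essential norm of $(\Id-K)^{-1}$.
For $p<2$, Theorem \ref{thm:tail} gives the analogous statement with a tail norm $\st\le\se$, and shows that $S_n$ attains it.
Both $s/\se$ and $\se/\st$ can be arbitrarily large.

We briefly describe the proofs.
The upper bounds follow from post-stratification and from the interpolation argument of \cite{Hof24}.
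For $p<2$ the lower bound comes from sets which the chain is likely to miss.
For $p=2$ such sets only give $\st$, and a different obstruction is needed.
We hide a constant behind a Gaussian random function whose integral is almost zero.
Since estimators may extrapolate with large weights of both signs, the constant has to be hidden exactly.
This requires a function in the Cameron--Martin space which equals one at all relevant points of the trajectory and has squared norm of order $n/\se$.
Its construction, in Propositions \ref{prop:interpolation} and \ref{prop:trajectory}, is the main part of the work.

Section \ref{sec:results} contains the setting, the theorems and examples, and Section \ref{sec:proofs} contains the proofs.

\section{Minimal errors for MCMC integration}\label{sec:results}
Let $\cX$ be a Polish space with its Borel $\sigma$-algebra, and let $K$ be a Markov kernel with invariant distribution $\pi$.
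We write $\PP_\nu$ and $\E_\nu$ if $X_1\sim\nu$, and $\PP_x$ and $\E_x$ if $X_1=x$.
The norm of $L^p(\pi)$ is denoted by $\norm{\cdot}_p$, also for vector valued functions, and $q$ is always the exponent conjugate to $p$.
The kernel acts as a contraction on each $L^p(\pi)$, and it leaves $L^2_0(\pi)=\{f\in L^2(\pi):\pi(f)=0\}$ invariant.
Throughout we work under the main assumption of \cite{Hof24}.
Reversibility, aperiodicity and $\psi$-irreducibility are not needed.

\begin{assumption}\label{ass}
The operator $\Id-K$ has a bounded inverse on $L^2_0(\pi)$.
\end{assumption}

Define $G\colon L^2(\pi)\to L^2(\pi)$ by $Gf=(\Id-K)^{-1}(f-\pi(f))$.
We set $s=\norm{G}$ and
\begin{align*}
\se&=\inf\{\norm{G-T}: T\text{ bounded and of finite rank}\},\\
\st&=\lim_{\delta\downarrow0}\ \sup\{\norm{Gf}_2:\norm{f}_2\le1,\ \pi(f\ne0)\le\delta\}.
\end{align*}
A bounded sequence in $L^2(\pi)$ whose supports have measure tending to zero converges weakly to zero.
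Hence $\st\le\se\le s$.
If $K$ is reversible and $L^2(\pi)$ has infinite dimension, then $\se=1/(1-\lambda_{\rm ess})$, where $\lambda_{\rm ess}$ is the largest point of the essential spectrum of $K$.

By an \emph{estimator} we mean any rule
\[
A_nf=\varphi_n\big(X_1,\dots,X_n,f(X_1),\dots,f(X_n),\omega\big),
\]
where $\varphi_n$ is measurable and $\omega$ is an independent random seed.
The map $\varphi_n$ may be nonlinear, and it may depend on $K$, $\pi$, $\nu$ and $p$.
We put
\[
e_p(A_n)=\sup_{\norm{f}_p\le1}\E_\nu|A_nf-\pi(f)|,\qquad e_p(n)=\inf_{A_n}e_p(A_n).
\]
Our main result reads as follows.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ with the following property.
If Assumption \ref{ass} holds and $\nu\ll\pi$ with $\frac{\d\nu}{\d\pi}\in L^2(\pi)$, then
\[
c\sqrt{\se}\le\limsup_{n\to\infty}\sqrt n\,e_2(n)\le\sqrt{2\se}.
\]
The upper bound is approached by averages of $f(X_1),\dots,f(X_n)$ with nonnegative weights which sum to one and do not depend on $f$.
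\end{thm}

For integrands without a second moment the answer is different.

\begin{thm}\label{thm:tail}
Suppose that Assumption \ref{ass} holds, that $p\in(1,2)$, and that $\nu\ll\pi$ with $\frac{\d\nu}{\d\pi}\in L^q(\pi)$.
Then
\[
\frac{\st^{1/q}}{1600}\le\limsup_{n\to\infty}n^{1/q}e_p(n)\le\limsup_{n\to\infty}n^{1/q}e_p(S_n)\le2\,\st^{1/q}.
\]
\end{thm}

In contrast to \eqref{equ:known}, neither $s$ nor the initial distribution enters these bounds.
For comparison, if the chain is stationary and reversible, then $\sqrt n\,e_2(S_n)$ is asymptotically of order $\sqrt{2s-1}$, by the central limit theorem of \cite{KV86}.
So, for $s\ge1$, the best asymptotic reduction in sample size is of order $s/\se$ if $p=2$.
For each $p<2$ it is bounded independently of the chain.

\begin{rem}[Metropolis--Hastings chains]
Let $\pi$ be atomless and $Kf=(1-\alpha)f+Tf$, where $\alpha(x)$ is the probability of accepting a move from $x$ and $T$ is compact on $L^2(\pi)$.
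This holds, for instance, if the proposal has a bounded density w.r.t.\ $\pi$; see \cite{AP07} for the essential spectrum in this situation.
Under Assumption \ref{ass} we have
\[
\st=\se=\norm{1/\alpha}_\infty .
\]
Indeed, $G(\alpha f)=f+T'f$ with the compact operator $T'f=GTf-\pi(f)$.
Testing with normalised indicators of small subsets of $\{\alpha\le t\}$ gives $\st\ge1/t$ whenever this set has positive measure.
Thus $\norm{1/\alpha}_\infty\le\st$, and $Gf=(\Id+T')(f/\alpha)$ gives $\se\le\norm{1/\alpha}_\infty$.
Hence the optimal constant depends only on the smallest acceptance probability, however rarely the chain moves between the modes of $\pi$.
\end{rem}

\begin{rem}[An infinite-dimensional chain]
Let $\pi$ be the standard Gaussian measure on $\R^\N$ and $X_{n+1}=\rho X_n+\sqrt{1-\rho^2}\,\xi_n$, with $\rho\in(0,1)$ and independent $\xi_n\sim\pi$.
This is the preconditioned Crank--Nicolson chain for a Gaussian target.
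We have $s=1/(1-\rho)$, and $\se=s$ because every coordinate is an eigenfunction with eigenvalue $\rho$.
On the other hand, $Gf=f-\pi(f)+GKf$ and Nelson's inequality $\norm{Kf}_2\le\norm{f}_{1+\rho^2}$, see \cite{Nel73}, imply $\st=1$.
So for $p=2$ no estimator gains more than an absolute factor over $S_n$, whereas for every $p<2$ the asymptotic constant of $S_n$ stays bounded as $\rho\uparrow1$.
\end{rem}

\begin{rem}
Tail norms of Markov operators are known from criteria for the existence of a spectral gap, see \cite{GW06,Wan14}; the latter work builds on Miclo's theorem \cite{Mic15}.
Relaxation times and the spectral profile are related to hitting times in \cite{Her23}, which is close in spirit to our lower bound for $p<2$.
\end{rem}

\begin{rem}
The upper limits cannot be replaced by limits.
Consider independent sampling from $\pi_k\propto2^{-2^k}$ on $\N$, and sum $\pi_kf(k)$ over the visited states.
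For $n=\lceil\pi_k^{-3/2}\rceil$ the expected unvisited mass is $O(\pi_k^2)=o(1/n)$.
Hence $\liminf_n n^{1/q}e_p(n)=0$ by H\"older's inequality, although $\st=1$.
\end{rem}

\begin{rem}
The theorems are asymptotic, and they concern information rather than computing time.
The estimator in Theorem \ref{thm:main} uses the probabilities of finitely many sets, whose number we do not bound.
Methods which evaluate $f$ off the trajectory are not covered.
The value of $c$ given by our proof is extremely small.
\end{rem}

\section{Proofs}\label{sec:proofs}
We use $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of Euclidean spaces and of auxiliary Hilbert spaces.
The letter $C$ denotes absolute constants which may change from line to line.
For $\lambda\in(0,1)$ let $G_\lambda f=\sum_{j\ge0}\lambda^jK^j(f-\pi(f))$.
By continuity of inversion, $\norm{G_\lambda-G}\to0$ as $\lambda\uparrow1$.

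We begin with the upper bounds.

\begin{lem}\label{lem:basic}
For $h\in L^2(\pi)$ and $n\in\N$ we have
\begin{equation}\label{equ:variance}
n\,\E_\pi|S_nh-\pi(h)|^2\le2\norm{h}_2\norm{Gh}_2+4s^2\norm{h}_2^2/n .
\end{equation}
Moreover, if $p\in(1,2]$, $\frac{\d\nu}{\d\pi}\in L^q(\pi)$ and $\varepsilon>0$, then, uniformly over $\norm{h}_p\le1$,
\begin{equation}\label{equ:start}
\E_\nu|S_nh-\pi(h)|\le(1+\varepsilon)\big(\E_\pi|S_nh-\pi(h)|^p\big)^{1/p}+O(1/n).
\end{equation}
\end{lem}

\begin{proof}
As in \cite{Hof24}, we expand the square and use that, on $L^2_0(\pi)$,
\[
\sum_{j,k=1}^nK^{|j-k|}=n(2G-\Id)-2K(\Id-K^n)G^2 .
\]
This gives \eqref{equ:variance}.

The density of $\nu K^j$ is $(K^*)^j\frac{\d\nu}{\d\pi}$, and its $L^q$ norm is at most $M_q=\norm{\frac{\d\nu}{\d\pi}}_q$.
By Assumption \ref{ass}, the Ces\`aro means of $K^*$ converge to $f\mapsto\pi(f)$ on $L^2(\pi)$.
They therefore converge in $L^q(\pi)$ on bounded functions, and by density on all of $L^q(\pi)$.
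Choose $J$ such that the density of $\bar\nu=J^{-1}\sum_{j=0}^{J-1}\nu K^j$ has $L^q$ norm at most $1+\varepsilon$.
A time shift by $j<J$ changes at most $2J$ terms of $S_nh$.
So replacing $\nu$ by $\bar\nu$ changes the left side of \eqref{equ:start} by at most $2JM_q/n$.
For $\bar\nu$ we apply H\"older's inequality.
\end{proof}

\begin{prop}\label{prop:upper}
The upper bounds in Theorems \ref{thm:main} and \ref{thm:tail} hold.
\end{prop}

\begin{proof}
Fix $\varepsilon>0$, and first let $p<2$.
Choose $\delta>0$ such that $\norm{Gh}_2\le(\st+\varepsilon)\norm{h}_2$ whenever $\pi(h\ne0)\le\delta$.
If $\norm{f}_p\le1$, then $B=\{|f|>\delta^{-1/p}\}$ has measure at most $\delta$.
The operator $h\mapsto S_n(h\one_B)-\pi(h\one_B)$ has norm at most $2$ from $L^1(\pi)$ to $L^1(\PP_\pi)$.
By \eqref{equ:variance}, for $n\ge4s^2/\varepsilon$ it has norm at most $((2\st+3\varepsilon)/n)^{1/2}$ from $L^2(\pi)$ to $L^2(\PP_\pi)$.
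By the Riesz--Thorin theorem its $L^p$ norm is at most $2^{2/p-1}((2\st+3\varepsilon)/n)^{1/q}$.
The bounded function $f\one_{B^c}$ contributes $O(n^{-1/2})=o(n^{-1/q})$, uniformly in $f$.
Now use \eqref{equ:start} and let $\varepsilon\downarrow0$.

Next let $p=2$.
Conditional expectations $\Pi$ along a refining and generating sequence of finite partitions converge strongly to $\Id$.
Thus $\norm{T(\Id-\Pi)}\to0$ for every $T$ of finite rank.
Hence there is a partition $B_1,\dots,B_r$ into sets of positive measure with $\norm{G(\Id-\Pi)}\le\se+\varepsilon$.
Put $w_i=\pi(B_i)/S_n\one_{B_i}$, and let $\Gamma_n$ be the event that $|w_i-1|\le\varepsilon/r$ for all $i$.
We use the post-stratified estimator $A_nf=\sum_iw_iS_n(f\one_{B_i})$ on $\Gamma_n$, and $A_nf=S_nf$ otherwise.
Let $\norm{f}_2\le1$ and $h=f-\Pi f$.
On $\Gamma_n$,
\[
|A_nf-\pi(f)|=\Big|\sum_iw_iS_n(h\one_{B_i})\Big|\le|S_nh|+\frac\varepsilon r\sum_i|S_n(h\one_{B_i})|,
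\]
and the functions $h$ and $h\one_{B_i}$ are centred.
Since $\PP_\pi(\Gamma_n^c)\to0$, the complement contributes at most
\[
\Big(\E_\pi\Big[\frac{\d\nu}{\d\pi}(X_1)^2\one_{\Gamma_n^c}\Big]\Big)^{1/2}\big(\E_\pi|S_nf-\pi(f)|^2\big)^{1/2}=o(n^{-1/2}),
\]
uniformly in $f$.
So Lemma \ref{lem:basic} gives
\[
\limsup_{n\to\infty}\sqrt n\,e_2(A_n)\le(1+\varepsilon)\big(\sqrt{2(\se+\varepsilon)}+\varepsilon\sqrt{2s}\big).\qedhere
\]
\end{proof}

We turn to the lower bounds.
The next lemma reduces them to the stationary chain by means of the classical filling scheme, cf.\ \cite{Ros71}.

\begin{lem}\label{lem:filling}
Let $\nu\ll\pi$.
There is $n_0$ such that the following holds for all $n\ge n_0$ and every measurable property of finite sequences which is inherited by subsequences.
If $(X_1,\dots,X_{2n})$ has the property with $\PP_\pi$-probability at least $3/4$, then $(X_1,\dots,X_n)$ has it with $\PP_\nu$-probability at least $1/2$.
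\end{lem}

\begin{proof}
We define a randomised stopping time $t_*$ of the stationary chain recursively.
Let $\nu_1=\frac{\d\nu}{\d\pi}$, and let $\mu_j$ be the $\pi$-density of $\PP_\pi(X_j\in\cdot\,,\,t_*\ge j)$.
At time $j$ we stop with probability $\min\{1,\nu_j/\mu_j\}(X_j)$, and we put $\nu_{j+1}=(\nu_j-\mu_j)^+$.
Then $\PP_\pi(X_{t_*}\in\cdot\,,\,t_*<\infty)$ has density $\nu_1-\nu_\infty$, where $\nu_\infty=\lim_j\nu_j$.

Every visit to $\{\nu_\infty>0\}$ stops the chain.
If this set had positive measure, it would be visited almost surely by \eqref{equ:variance}.
Then $\pi(\nu_1-\nu_\infty)=1$, which is a contradiction.
Hence $t_*<\infty$ almost surely, and $(X_{t_*},X_{t_*+1},\dots)$ has law $\PP_\nu$.
It remains to choose $n_0$ with $\PP_\pi(t_*>n_0)\le1/4$.
\end{proof}

For $b\in\N$ we call a measurable set $B$ \emph{$b$-sticky} if $\pi(B)>0$ and
\[
\PP_\pi(X_j\in B\text{ for some }j\le b)\le8\pi(B).
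\]

\begin{lem}\label{lem:missing}
Let $\nu\ll\pi$ and $p\in(1,2]$.
If there are $b$-sticky sets of arbitrarily small measure, then $\limsup_n n^{1/q}e_p(n)\ge b^{1/q}/16$.
\end{lem}

\begin{proof}
Let $B$ be $b$-sticky with small measure $v$, and let $n=b\lfloor1/(64v)\rfloor$.
The stationary chain visits $B$ up to time $2n$ with probability at most $1/4$.
By Lemma \ref{lem:filling}, the points $X_1,\dots,X_n$ miss $B$ with $\PP_\nu$-probability at least $1/2$.
In this case the functions $\pm v^{-1/p}\one_B$ produce the same data.
So $e_p(n)\ge v^{1/q}/2$.
Finally, $nv\to b/64$ as $v\to0$, and $q\ge2$.
\end{proof}

Sticky sets arise from functions which change slowly along the chain.
For $\Psi\colon\cX\to\R^N$ we write
\[
\corr(\Psi)=\iint\ip{\Psi(x)}{\Psi(x')}^2\,\pi(\d x)\,\pi(\d x').
\]
The radial projection in the next proof is familiar from higher-order Cheeger inequalities \cite{LOT14}.

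\begin{lem}\label{lem:slow}
Let $\sigma>0$ and $b=\lceil10^{-4}\sigma\rceil$.
Let $\Psi\colon\cX\to\R^N$ satisfy $\norm{\Psi}_2=1$ and $\norm{\Psi-K\Psi}_2\le2/\sigma$.
Then there are a $b$-sticky set $B$ with $\pi(B)\le64\norm{\Psi}_1^2$ and a map $\Phi\colon\cX\to\R^N$ with $\corr(\Phi)\le256\corr(\Psi)$ such that
\begin{equation}\label{equ:Phi}
|\Phi|\le1\ \text{ and }\ |\Phi-K\Phi|\le2/b\ \text{ on }\cX,\qquad|\Phi|\ge1/2\ \text{ on }B.
\end{equation}
\end{lem}

\begin{proof}
Let $\Delta=\max_{j\le b}|\Psi(X_j)-\Psi(X_1)|$.
We have
\[
\Psi(X_j)-\Psi(X_1)=\sum_{i<j}\big(\Psi(X_{i+1})-K\Psi(X_i)\big)-\sum_{i<j}(\Psi-K\Psi)(X_i).
\]
Under $\PP_\pi$ the first sum is a martingale whose increments have second moment $1-\norm{K\Psi}_2^2\le4/\sigma$.
Since $b-1\le10^{-4}\sigma$, Doob's inequality gives $(\E_\pi\Delta^2)^{1/2}\le0.04+0.0002$, so $\E_\pi\Delta^2\le1/512$.
Let
\[
V=\big\{x:|\Psi(x)|\ge\tfrac12,\ \PP_x(\Delta>\tfrac14|\Psi(x)|)\le\tfrac18\big\}.
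\]
For $x\notin V$ we have $|\Psi(x)|^2\le\frac14+128\,\E_x\Delta^2$.
Hence $\pi(|\Psi|^2\one_V)\ge1/2$.
With $t_0=1/(8\norm{\Psi}_1)$ it follows that
\[
\int_{t_0}^\infty2t\,\pi(V\cap\{|\Psi|>t\})\,\d t\ge\frac12-t_0\norm{\Psi}_1=\frac38,
\]
whereas
\[
\int_0^\infty2t\,\PP_\pi\big(\max_{j\le b}|\Psi(X_j)|>t\big)\,\d t\le\E_\pi(|\Psi(X_1)|+\Delta)^2<2 .
\]
Thus $B=V\cap\{|\Psi|>t\}$ is $b$-sticky for some $t\ge t_0$, and $\pi(B)\le t_0^{-2}$.

Let $\Psi_0=\Psi/|\Psi|$ where $|\Psi|\ge1/4$, and $\Psi_0=0$ elsewhere.
Put $\Phi=b^{-1}\sum_{j=0}^{b-1}K^j\Psi_0$.
The first two bounds in \eqref{equ:Phi} are immediate, and Jensen's inequality gives $\corr(\Phi)\le\corr(\Psi_0)\le256\corr(\Psi)$.
If $X_1=x\in V$ and $\Delta\le|\Psi(x)|/4$, then $\ip{\Psi_0(x)}{\Psi_0(X_j)}\ge3/4$ for all $j\le b$.
Therefore $\ip{\Psi_0(x)}{\Phi(x)}\ge\frac78\cdot\frac34-\frac18>\frac12$ on $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
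By Proposition \ref{prop:upper} only the first inequality remains, and we may assume $\st>0$.
Choose $f_k$ with $\norm{f_k}_2\le1$, $\pi(f_k\ne0)\to0$ and $\norm{Gf_k}_2\ge\st/2$.
Then $\norm{f_k}_1\to0$.
Since
\[
\norm{Gf_k}_1\le\norm{G-G_\lambda}+2\norm{f_k}_1/(1-\lambda)\qquad\text{for all }\lambda\in(0,1),
\]
we also have $\norm{Gf_k}_1\to0$.
Lemma \ref{lem:slow}, with $\sigma=\st$ and $\Psi=Gf_k/\norm{Gf_k}_2$, yields $b$-sticky sets of arbitrarily small measure, where $b\ge10^{-4}\st$.
Now apply Lemma \ref{lem:missing}.
\end{proof}

For Theorem \ref{thm:main} we need a deterministic interpolation result on the unit sphere $\Sp\subset\R^N$, with constants independent of $N$.
We use random hyperplanes and Gaussian widths, as in \cite{PV14}.
For the kernel $e^{-|y-z|}$, the least squared norm of a function equal to one on a set is known as the magnitude of the set, and dimension-free bounds for it appear in \cite{Mec20}.
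Here we need a kernel which vanishes on orthogonal pairs, and a bound which is additive along a trajectory.

Let $g$ be a standard Gaussian vector in $\R^N$, with law $\gamma$.
The \emph{width} of a finite set $a\subset\R^N$ is $w(a)=\E\max_{y,z\in a}\ip{g}{y-z}$.
The diameter of $a$ is at most $2w(a)$.
We use two standard facts, see \cite[Chapters 5 and 7]{Ver18}.
By the Sudakov--Fernique inequality, an $L$-Lipschitz map increases the width by at most the factor $L$.
By Gaussian concentration, the maximum of $r$ functions of $g$ which are $L$-Lipschitz and have mean at most $t$ has mean at most $t+CL\sqrt{\log r}$.

For $a\subset\Sp$ we say that $g$ \emph{cuts} $a$ if $y\mapsto\one\{\ip gy\ge0\}$ is not constant on $a$, and we denote the probability of this event by $\cut(a)$.
If $g$ cuts $a$ and $y_0\in a$, then $|\ip{g}{y_0}|\le\max_{y,z\in a}\ip{g}{y-z}$.
Comparing both sides with $\sqrt{w(a)}$ gives
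\begin{equation}\label{equ:cut}
\cut(a)\le2\sqrt{w(a)}.
\end{equation}

Let $H=L^2(\gamma;\R^2)$.
For $y\in\Sp$ define the unit vector
\[
\tau(y)=\big(\one\{\ip gy\ge0\},\,\one\{\ip gy<0\}\big)\in H.
\]
Let $\cA$ be the space of functions $u(y)=\sum_{k\ge0}\ip{u_k}{\tau(y)^{\otimes k}}$ on $\Sp$, with $u_k\in H^{\otimes k}$, for which
\[
\norm{u}_\cA=\inf\sum_{k\ge0}(k+1)|u_k|<\infty .
\]
The infimum is taken over all such representations.
Then $\cA$ is a Banach algebra under pointwise multiplication, $\norm{1}_\cA=1$ and $\sup|u|\le\norm{u}_\cA$.
For a function $\psi$ on $E\subset\Sp$, let $\norm{\psi}_{\cA(E)}$ be the infimum of the norms of its extensions.

The linear function $\ell_z=\ip z\cdot$, where $z\in\Sp$, equals $\ip{\alpha_z}{\tau(\cdot)}$ with $\alpha_z=\ip gz\,(1,-1)/\E|g_1|$.
We have $|\alpha_z|\le2$, and so $\norm{\ell_z}_\cA\le4$.
If $y_0\in a$ and $\Gamma$ is the event that $g$ cuts $a$, then $\ell_z(y)-\ell_z(y_0)=\ip{\one_\Gamma\alpha_z}{\tau(y)-\tau(y_0)}$ for $y\in a$.
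By the Cauchy--Schwarz inequality $|\one_\Gamma\alpha_z|\le3\cut(a)^{1/4}$, and hence
\begin{equation}\label{equ:osc}
\norm{\ell_z-\ell_z(y_0)}_{\cA(a)}\le9\cut(a)^{1/4}.
\end{equation}

We fix $m=6000$, and then an absolute integer $D_0$ so large that all estimates in the next three proofs hold for integers $d,D\ge D_0$.
The constants $C$ in these three proofs do not depend on $D_0$.
We make no attempt to optimise exponents.
A finite set $E\subset\Sp$ is called \emph{$D$-tame} if, for every integer $d\ge D$, it is a union of at most $d^5$ sets of width at most $1/d$.
This property passes to subsets and to larger $D$.

\begin{lem}\label{lem:partition}
Let $E$ be $D$-tame with $D\ge D_0$.
Then there are finitely many sets $a_i\subset E$ with $\cut(a_i)\le D^{-1/3}$ and functions $\theta_i\in\cA$ such that
\[
\sum_i\theta_i=1\ \text{ on }E,\qquad\theta_i=0\ \text{ on }E\setminus a_i,\qquad\sum_i\norm{\theta_i}_\cA\le D^{18}.
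\]
\end{lem}

\begin{proof}
Write $E$ as a union of at most $D^5$ nonempty sets $F_i$ of width at most $1/D$.
Let $a_i$ be the union of all $F_j$ at distance at most $1/D$ from $F_i$.
Its diameter is at most $8/D$.
For $y_0\in a_i$ and each such $F_j$, the function $g\mapsto\max_{y\in F_j}\ip{g}{y-y_0}$ is $8/D$-Lipschitz and has mean at most $1/D$.
Thus $w(a_i)\le CD^{-1}\sqrt{\log D}$, and \eqref{equ:cut} gives $\cut(a_i)\le D^{-1/3}$.

Take $k=D^2$ independent copies of $g$.
They assign a sign pattern to each point of $\Sp$.
We claim that with probability at least $1/2$,
\begin{quote}
$(*)$\quad at most $30D^{20}$ patterns occur on $E$, and points of $E$ with the same pattern are at distance at most $1/D$.
\end{quote}
To see this, write $E$ as a union of at most $D^{20}$ nonempty sets $F'_j$ of width at most $D^{-4}$, and pick $y_j\in F'_j$.
Let $\xi_j$ be the number of copies which cut $F'_j$.
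By \eqref{equ:cut}, $\E2^{\xi_j}\le(1+2/k)^k\le e^2$.
So $\sum_j2^{\xi_j}\le30D^{20}$ with probability at least $3/4$.
This bounds the number of patterns, and it also gives $\xi_j\le\log_2(30D^{20})$ for all $j$.

Each copy separates two points $y,z\in\Sp$ with probability at least $|y-z|/4$.
By Chernoff's bound, with probability at least $1-D^{40}e^{-D/64}\ge3/4$ all pairs with $|y_j-y_l|\ge1/(2D)$ are separated by at least $D/16$ copies.
Suppose that both events occur, and let $y\in F'_j$ and $z\in F'_l$ satisfy $|y-z|>1/D$.
Then $|y_j-y_l|\ge1/(2D)$.
As $D/16>\xi_j+\xi_l$, some copy separates $y_j$ from $y_l$ and cuts neither $F'_j$ nor $F'_l$.
This copy separates $y$ from $z$, which proves the claim.

Label each pattern which occurs on $E$ by the least $i$ such that it occurs on $F_i$.
For $y\in\Sp$ let $\theta_i(y)$ be the conditional probability, given $(*)$, that the pattern of $y$ has label $i$.
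The first two assertions follow.
If $H^{\otimes k}$ is identified with $L^2(\gamma^{\otimes k};\R^{2^k})$, then $\tau(y)^{\otimes k}$ is the indicator of the pattern of $y$.
Hence $\theta_i=\ip{u}{\tau^{\otimes k}}$, where $u$ is the indicator of $(*)$ and of the label $i$, divided by the probability of $(*)$.
So $|u|^2\le60D^{20}$ and $\sum_i\norm{\theta_i}_\cA\le D^5(D^2+1)\cdot8D^{10}\le D^{18}$.
\end{proof}

The next lemma shows that a function which is divisible by $\ell_z^m$ can be corrected at very little cost on a set where $\ell_z$ is small.

\begin{lem}\label{lem:damping}
Let $E$ be $D$-tame with $D\ge D_0$, and let $z\in\Sp$ satisfy $|\ell_z|\le D^{-1/6}$ on $E$.
Then there is $U\in\cA$ with $U=1$ on $E$, $\norm{U}_\cA\le D^{19}$ and $\norm{\ell_z^mU}_\cA\le D^{-900}$.
\end{lem}

\begin{proof}
Let $a$ be one of the sets of Lemma \ref{lem:partition}, and let $y_0\in a$.
Let $\Gamma$ be the event that $g$ cuts $a$, and put $\eta=\cut(a)$ and $k=\lfloor D^{1/3}\rfloor$.
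Consider the unit vector $\beta=(1-\eta)^{-1/2}\one_{\Gamma^c}\tau(y_0)$ and the function
\[
U_a=(1-\eta)^{-k/2}\ip\beta\tau^k .
\]
Then $U_a=1$ on $a$.
Since $(1-\eta)^{-k/2}\le e^{\eta k}\le e$, we have $\norm{U_a}_\cA\le D$.

Write $\alpha_z=t\beta+\alpha'$ with $\alpha'\perp\beta$.
Then $|\alpha'|\le2$ and
\[
|t|=(1-\eta)^{-1/2}\big|\ell_z(y_0)-\ip{\alpha_z}{\one_\Gamma\tau(y_0)}\big|\le5D^{-1/6}.
\]
For $j\le m$, the function $\ip{\alpha'}\tau^j\ip\beta\tau^{k+m-j}$ is represented by each of the $\binom{k+m}j$ tensor products with $j$ factors $\alpha'$ and $k+m-j$ factors $\beta$.
These are mutually orthogonal.
Their average represents the same function and has norm at most $2^j\binom{k+m}j^{-1/2}\le(2\sqrt{m/k})^j$.
By the binomial theorem,
\[
\norm{\ell_z^mU_a}_\cA\le e(k+m+1)\big(|t|+2\sqrt{m/k}\big)^m\le CD^{1/3-1000}.
\]
Thus $U=\sum_i\theta_iU_{a_i}$ has the required properties.
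\end{proof}

For $y\in\Sp$ we define
\[
\vartheta(y)=y^{\otimes6}\otimes\bigoplus_{k\ge0}\frac{\tau(y)^{\otimes k}}{k+1}\ \in\ \cH=(\R^N)^{\otimes6}\otimes\bigoplus_{k\ge0}H^{\otimes k}.
\]
The Hilbert space $\cH$ is separable, and
\begin{equation}\label{equ:kernel}
0\le\ip{\vartheta(y)}{\vartheta(z)}\le2\ip yz^2 .
\end{equation}
Let $(E_I)_{I\in\mathbb Z}$ be finite subsets of $\Sp$, of which only finitely many are nonempty.
We call a pair $(I,d)$ of integers \emph{regular} if
\begin{itemize}
\item[(R1)] each $E_J$ with $|J-I|\le d$ is a union of at most $d^3$ sets of width at most $1/d$;
\item[(R2)] $|\ip yz|\le1/d$ whenever $y\in E_J$ and $z\in E_{J'}$ with $|J-I|\le d$ and $|J'-I|>2d$.
\end{itemize}
Let $R_I$ be the least integer $R\ge D_0$ such that $(I,d)$ is regular for all $d\ge R$.

\begin{prop}\label{prop:interpolation}
There is $u\in\cH$ such that $\ip u{\vartheta(y)}=1$ for all $y\in E=\bigcup_IE_I$ and
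\[
|u|^2\le\sum_{I:\,E_I\ne\emptyset}R_I^{2500}.
\]
\end{prop}

\begin{proof}
Let $Z_J$ be a maximal subset of $E_J$ with mutual distances at least one.
Let $Z$ be the disjoint union of these sets, and call its elements centres.
For every $y\in E$ there is a centre $z$ with $\ip yz>1/2$.
Therefore
\[
Q=\sum_{z\in Z}\ell_z^{m+6}\ge2^{-m-6}\qquad\text{on }E.
\]
We shall obtain $u$ from the identity $1=\sum_z\ell_z^6\cdot\ell_z^m/Q$.

Fix $I$, and put $W(d)=\bigcup_{|J-I|\le d}E_J$.
For $d\ge R_I$, (R1) shows that $W(d)$ is $d$-tame and that $Z_J$ has at most $d^3$ elements if $|J-I|\le d$.
Given $d\ge R_I$, the centres therefore fall into the following groups.
At most $40d^4$ \emph{near} centres have $|J-I|\le2d$.
For each $k\ge d$, at most $40k^3$ \emph{far} centres have $|J-I|\in\{2k+1,2k+2\}$, and by (R2) these satisfy $|\ell_z|\le1/k$ on $W(k)$.

\emph{Step 1: For $d\ge R_I$ we have $\norm{1/Q}_{\cA(W(d))}\le Cd^{1080}$.}
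For a far centre in the $k$-th group, Lemma \ref{lem:damping}, applied to $W(k)$ with $D=k$, gives $\norm{\ell_z^{m+6}}_{\cA(W(d))}\le Ck^{-900}$.
So the far terms of $Q$ have total norm at most $C/d$ in $\cA(W(d))$.
Now apply Lemma \ref{lem:partition} to $W(d)$ with $D=d^{60}$.
Let $a$ be one of its sets, and let $y_0\in a$.
By \eqref{equ:osc}, every near centre satisfies $\norm{\ell_z^{m+6}-\ell_z(y_0)^{m+6}}_{\cA(a)}\le Cd^{-5}$.
Altogether,
\[
\norm{Q-Q(y_0)}_{\cA(a)}\le C/d<Q(y_0)/2 .
\]
The Neumann series gives $\norm{1/Q}_{\cA(a)}\le2^{m+7}$.
We multiply extensions of these local inverses by the $\theta_i$ and sum, which proves the claim.

\emph{Step 2: For $z\in Z_I$ we have $\norm{\ell_z^m/Q}_{\cA(E)}<R_I^{1200}$.}
Let $d_i=R_I^{2^i}$ and $V_i=W(2d_i)$ for $i\ge0$.
By Step 1 there are $\chi_i\in\cA$ with $\chi_i=1/Q$ on $V_i$ and $\norm{\chi_i}_\cA\le d_i^{1100}$.
The set $V_{i+1}\setminus V_i$ is $d_i^3$-tame, and $|\ell_z|\le1/d_i$ on it by (R2).
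Lemma \ref{lem:damping} provides $U_i$ which equals one on this set and satisfies
\[
\norm{U_i}_\cA\le d_i^{57},\qquad\norm{\ell_z^mU_i}_\cA\le d_i^{-2700}.
\]
Define $\psi_0=\chi_0$ and
\[
\psi_{i+1}=\psi_i+U_i(\chi_{i+1}-\psi_i).
\]
By induction, $\psi_i=1/Q$ on $V_i$ and $\norm{\psi_i}_\cA\le d_i^{1200}$.
Indeed, $\chi_{i+1}-\psi_i$ vanishes on $V_i$, the function $U_i$ equals one on $V_{i+1}\setminus V_i$, and $d_i^{1200}+d_i^{57}\cdot2d_i^{2200}\le d_{i+1}^{1200}$.
Consequently,
\[
\norm{\ell_z^m(\psi_{i+1}-\psi_i)}_\cA\le d_i^{-2700}\cdot2d_i^{2200}\le1/d_i .
\]
Hence $\norm{\ell_z^m\psi_i}_\cA\le4^mR_I^{1100}+1<R_I^{1200}$ for all $i$.
As $V_i=E$ for large $i$, the claim follows.

\emph{Step 3.}
By Step 2, for each $I$ and $z\in Z_I$ there is $h_z\in\bigoplus_kH^{\otimes k}$ with $|h_z|\le R_I^{1200}$ such that
\[
\ip{z^{\otimes6}\otimes h_z}{\vartheta(y)}=\ell_z(y)^{m+6}/Q(y)\qquad\text{for }y\in E.
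\]
So $u=\sum_zz^{\otimes6}\otimes h_z$ satisfies $\ip u{\vartheta(y)}=1$ on $E$, and
\[
|u|^2=\sum_{z,z'}\ip z{z'}^6\ip{h_z}{h_{z'}}\le\sum_z|h_z|^2\sum_{z'}\ip z{z'}^6 .
\]
For $z\in Z_I$, the above grouping with $d=R_I$ bounds the inner sum by $40R_I^4+\sum_k40k^{-3}\le R_I^5$.
Since $Z_I$ has at most $R_I^3$ elements, the proof is complete.
\end{proof}

We apply this result to consecutive blocks of the trajectory.
The essential norm now enters in two ways.
It provides many functions which change slowly within a block, and it forces maps with small $\corr$ to decorrelate across blocks.

\begin{prop}\label{prop:trajectory}
There is an absolute constant $C_*\ge1$ with the following property.
Let $\se>0$ and $b=\lceil10^{-4}\se\rceil$.
Suppose that for every $N\in\N$ we are given a $b$-sticky set $B$ and a map $\Phi\colon\cX\to\R^N$ which satisfy \eqref{equ:Phi} and $\corr(\Phi)\le256/N$.
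Suppose also that $v=\pi(B)$ is bounded away from zero, uniformly in $N$.
Put $Y=\Phi/|\Phi|$ on $B$.
Then, for every $L\in\N$ and all sufficiently large $N$, with $\PP_\pi$-probability at least $3/4$ there is $u\in\cH$ with
\begin{equation}\label{equ:hidden}
|u|^2\le C_*vL\qquad\text{and}\qquad\ip u{\vartheta(Y(X_j))}=1\ \text{ whenever }X_j\in B,
\end{equation}
where $j$ ranges over $1,\dots,2Lb$.
\end{prop}

\begin{proof}
Let $E_I=\{Y(X_j):(I-1)b<j\le Ib,\ X_j\in B\}$ for $1\le I\le2L$, and $E_I=\emptyset$ otherwise.
Put $r=2600$.
We show that, for large $N$,
\begin{equation}\label{equ:irregular}
\PP_\pi\big((I,d)\text{ is not regular}\big)\le Cv\,d^{\,7-r}\qquad\text{for all }I\text{ and all }d\ge D_0 .
\end{equation}
This suffices.
Indeed, $\PP_\pi(E_I\ne\emptyset)\le8v$, and if $R_I>D_0$, then $(I,R_I-1)$ is not regular.
So \eqref{equ:irregular} gives $\E_\pi[R_I^{2500}\one\{E_I\ne\emptyset\}]\le Cv$.
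The assertion then follows from Proposition \ref{prop:interpolation} and Markov's inequality.

\emph{Step 1: Condition (R1).}
Fix $d$, and consider the window of times $1,\dots,2b$.
Let $t_1$ be the time of the first visit to $B$.
Let $t_{i+1}$ be the first $t>t_i$ for which $\{\Phi(X_j):t_i\le j\le t\}$ has width greater than $1/(16d)$.
Let $\kappa$ be the number of $i$ with $t_i\le2b$.
The map $y\mapsto y/|y|$ is $2$-Lipschitz on $\{|y|\ge1/2\}$.
Hence each of the $\kappa$ \emph{pieces}
\[
\{Y(X_j):t_i\le j<t_{i+1},\ j\le2b,\ X_j\in B\}
\]
has width at most $1/(8d)$ and diameter at most $1/(4d)$.

Write $\Phi(X_t)=\Phi(X_1)+M_t+\sum_{j<t}(K\Phi-\Phi)(X_j)$, where $M$ is a martingale.
By \eqref{equ:Phi}, within the window the last sum has total variation at most $4$, and $|M_t|\le6$.
If $t_{i+1}\le2b$ and $\delta_i$ denotes the variation of that sum on $[t_i,t_{i+1}]$, then
\[
\frac1{(16d)^2}\le8\int\max_{t_i\le t\le t_{i+1}}\ip g{M_t-M_{t_i}}^2\,\gamma(\d g)+8\delta_i^2 .
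\]
We sum over $i\ge l$ and take the conditional expectation given the path up to time $t_l\le2b$.
By Doob's inequality and the orthogonality of martingale increments, the integrals contribute at most $C$.
Moreover, $\sum_i\delta_i^2\le16$.
So the conditional expectation of $\kappa-l$ is at most $Cd^2$.
Thus there is an integer $k_0\le Cd^2$ with $\PP_\pi(\kappa\ge l+k_0)\le\frac12\PP_\pi(\kappa\ge l)$ for all $l\ge1$.
Since $\PP_\pi(\kappa\ge1)\le16v$, we obtain
\begin{equation}\label{equ:kappa}
\PP_\pi(\kappa>d^3)\le Cve^{-d/C},\qquad\E_\pi\kappa^2\le Cvd^4 .
\end{equation}
By stationarity, (R1) fails with probability at most $(2d+1)Cve^{-d/C}$.

\emph{Step 2: Decay of correlations.}
Let $\Sigma_0=\sum y\otimes y$, where $y$ runs over the earliest points of the nonempty pieces.
Let $\Sigma_t$ be the same function of $X_{t+1},\dots,X_{t+2b}$.
Put
\[
\Sigma^+(x)=\E_x\Sigma_0,\qquad\Sigma^-(x)=\E_\pi[\Sigma_0\mid X_{2b}=x].
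\]
As $|\Sigma_0|\le\kappa$, we have $\norm{\Sigma^\pm}_2^2\le Cvd^4$ by \eqref{equ:kappa}.
We let operators on $L^2(\pi)$ act entrywise on these functions, which does not change the operator norms.
Since $\ip{y\otimes y}{z\otimes z}=\ip yz^2$, the Markov property gives
\[
0\le\rho_j:=\E_\pi\ip{\Sigma_0}{\Sigma_{2b-1+j}}=\pi\big(\ip{\Sigma^-}{K^j\Sigma^+}\big),\qquad j\ge0 .
\]
Choose $\lambda\in(0,1)$ with $\lambda^{2Lb}\ge1/2$ and $\norm{G_\lambda-G}\le\se$.
The operator $(\Id-\lambda K)^{-1}$ differs from $G_\lambda$ by an operator of rank one, so its essential norm is at most $2\se$.
The essential norm is submultiplicative, and therefore
\[
\sum_{j\ge0}\binom{j+r}r\lambda^jK^j=(\Id-\lambda K)^{-r-1}=T'+T,\qquad\norm{T'}\le(3\se)^{r+1},
\]
where $Tf=\sum_i\pi(\varphi_if)\chi_i$ is a finite sum.
By density we may take the $\varphi_i$ bounded.
These operators depend neither on $N$ nor on $d$.
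Using an independent copy of the stationary chain, marked by primes, we get
\[
|\pi(\varphi_i\Sigma^+)|^2=\E\big[\varphi_i(X_1)\varphi_i(X_1')\ip{\Sigma_0}{\Sigma_0'}\big]\le\norm{\varphi_i}_\infty^2(2b)^2\cdot16\corr(\Phi).
\]
Since $v$ is bounded away from zero, for large $N$ we thus have $\norm{T\Sigma^+}_2\le\sqrt v$ for all $d$.
With $\se\le10^4b$ we conclude that
\begin{equation}\label{equ:decay}
\sum_{j\le2Lb}j^r\rho_j\le2\,r!\;\pi\big(\ip{\Sigma^-}{(T'+T)\Sigma^+}\big)\le Cb^{r+1}vd^4 .
\end{equation}

\emph{Step 3: Condition (R2).}
For $d<k<2L$, let $P_k$ be the probability that $|\ip yz|>1/d$ for some $y\in E_1$ and $z\in E_{1+k}$.
If $(k-3)b<j\le(k-2)b$, then the window of $\Sigma_{2b-1+j}$ contains the block with index $1+k$.
Replacing $y$ and $z$ by the earliest points of their pieces changes $\ip yz$ by at most $1/(2d)$.
Hence $P_k\le4d^2\rho_j$ for each of these $b$ values of $j$.
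By \eqref{equ:decay},
\[
\sum_{d<k<2L}P_k\le\frac{4d^2}b\sum_{db/2\le j\le2Lb}\rho_j\le Cv\,d^{\,6-r}.
\]
In (R2) there are $2d+1$ choices of $J$, and $|J'-J|>d$.
By stationarity, (R2) fails with probability at most $Cv\,d^{\,7-r}$.
Together with Step 1 this proves \eqref{equ:irregular}.
\end{proof}

It remains to turn \eqref{equ:hidden} into an error bound.
We do so by Bakhvalov's method of averaging over a random integrand, cf.\ \cite{Nov88}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:upper} only the lower bound remains, and we may assume $\se>0$.
The restriction of $G$ to a closed subspace of finite codimension has norm at least $\se$.
We can therefore recursively choose unit vectors $f_i$, orthogonal to $G^*\phi_1,\dots,G^*\phi_{i-1}$, with $\norm{Gf_i}_2\ge\se/2$, and put $\phi_i=Gf_i/\norm{Gf_i}_2$.
The $\phi_i$ are orthonormal, and $\norm{\phi_i-K\phi_i}_2\le2/\se$.
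For each $N$ we apply Lemma \ref{lem:slow} with $\sigma=\se$ and
\[
\Psi=N^{-1/2}(\phi_1,\dots,\phi_N),\qquad\text{for which}\quad\corr(\Psi)=1/N .
\]
This gives $\Phi$ and a $b$-sticky set $B$ of measure $v$, where $b=\lceil10^{-4}\se\rceil$.
If $\inf_Nv=0$, then Lemma \ref{lem:missing} completes the proof.
So we assume $\inf_Nv>0$.

Let $n=Lb$ with $L\ge\max\{n_0,1/\inf_Nv\}$, and let $N$ be large depending on $L$.
The existence of $u$ as in \eqref{equ:hidden} is a closed condition on the Gram matrix of the vectors $\vartheta(Y(X_j))$, and it is inherited by subsequences.
Let $\Gamma$ be the event that such a $u$ exists for $j=1,\dots,n$.
By Proposition \ref{prop:trajectory} and Lemma \ref{lem:filling}, $\PP_\nu(\Gamma)\ge1/2$.

Let $(h_i)$ be an orthonormal basis of $\cH$, and let $(\xi_i)$ be independent standard Gaussian variables, independent of the chain and of the seed.
For $x\in B$ put $\zeta(x)=\sum_i\xi_i\ip{h_i}{\vartheta(Y(x))}$, with the value zero if the series diverges.
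Define
\[
\delta=\frac1{4\sqrt{C_*vL}}\le\frac14,\qquad f_\pm=\frac{\one_B(\zeta\pm\delta)}{\sqrt{48v}}.
\]
By \eqref{equ:kernel} we have $\E\norm{f_\pm}_2^2\le1/16$ and $\E\,\pi(\one_B\zeta)^2\le32\corr(\Phi)\le C/N$.
The number $\delta v$ is bounded away from zero as $N\to\infty$.
So, for large $N$ and either sign, with probability at least $7/8$,
\begin{equation}\label{equ:typical}
\norm{f_\pm}_2\le1\qquad\text{and}\qquad\pm\pi(f_\pm)\ge\frac{\delta v}{2\sqrt{48v}}\ge\frac1{56\sqrt{C_*L}} .
\end{equation}

Fix a trajectory in $\Gamma$ and a corresponding $u$.
By \eqref{equ:hidden}, the vectors $(f_+(X_j))_{j\le n}$ and $(f_-(X_j))_{j\le n}$ are almost surely the same function of the sequences $(\xi_i+\delta\ip u{h_i})_i$ and $(\xi_i-\delta\ip u{h_i})_i$, respectively.
These are standard Gaussian sequences whose means are at distance $2\delta|u|$.
Their laws are therefore at total variation distance at most $\delta|u|\le1/4$.
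It follows that every estimator satisfies
\[
\PP(A_nf_+\le0)+\PP(A_nf_->0)\ge\tfrac34\,\PP_\nu(\Gamma)\ge\tfrac38 .
\]
One of these two events has probability at least $3/16$.
With probability at least $1/16$ it occurs together with \eqref{equ:typical} for the same sign.
In that case the integrand lies in the unit ball, and the error is at least $1/(56\sqrt{C_*L})$.
Since $f_\pm$ are independent of the chain and of the seed, Fubini's theorem yields
\[
e_2(A_n)\ge\frac1{896\sqrt{C_*L}}=\frac1{896\sqrt{C_*}}\sqrt{\frac bn}\ge\frac1{89600\sqrt{C_*}}\sqrt{\frac\se n}.
\]
As $A_n$ was arbitrary and $L$ can be arbitrarily large, the theorem follows.
\end{proof}

\end{document}
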